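# Frame Drift of Finite-Memory Stochastic Observers for SLAM on the Lie Group: A Topological Obstruction and a Worst-Case Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer for simultaneous localization and mapping (SLAM) without an absolute attitude sensor must choose a reference frame and then keep it. This paper determines how long that is possible when old data are forgotten. The vehicle has noisy velocity measurements. In every sample it sees $n$ fixed, labelled, uniformly non-collinear features at bounded range, with isotropic Gaussian noise of known size $\sigma\le1$. With three features, the frame can be kept forever. With four or more, every observer whose attitude increments look back at most $\tau$ samples eventually drifts on some map, even if it is discontinuous or time-varying. Up to an additive term of order $\sigma^2$, the best worst-case mean-square drift over $T$ samples has order $\min\{1,\sigma^4T/\tau^3\}$, and an explicit observer attains it. The cause is topological. In addition, analytic frame-independent recursive observers that are exact on noise-free data and locally exponentially stable on a sufficiently large connected set of maps lose their frame on almost every such map, within $O(\sigma^{-4}\log(1/\sigma))$ samples as $\sigma\to0$.

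## I. Introduction

A map is useful for navigation only if it stays where it was drawn. The measurements available to SLAM do not change when the vehicle and the features are moved together, so the pose error can at best settle at a constant. If that constant wanders, stored waypoints and past poses become invalid, even while every feature is correctly placed relative to the vehicle.

Linear Kalman SLAM converges by accumulating all past data [2], and invariant Kalman filters respect the unobservable directions of the nonlinear problem [3]. Nonlinear observers offer a cheaper alternative with constant gains [4]–[7]. Stochastic versions on $\mathbb{SLAM}_n(3)$ were proposed by Hashim [8], using inertial reference vectors, and by Tawhid, Ludher and Hashim [1], without them. The Lyapunov function in [1] contains the relative feature errors and the parameter errors. It is unchanged by a rigid motion of the whole estimate, so it cannot show whether the frame is kept. This leaves open whether an observer that forgets old data can localize a vehicle indefinitely without reference vectors.

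The closest earlier results are deterministic. Topology prevents continuous global attitude stabilization [9] and the continuous canonical alignment of general point clouds [10]. In molecular mechanics, cyclic deformations produce net rotations [11], and non-collinear configurations of four or more bodies have no global continuous body frame [12]. These results give no drift rate. They also do not directly cover estimators that have memory, are discontinuous, or are accurate only in mean square.

The present paper answers the question for sampled measurements of fixed, always visible features with isotropic Gaussian noise, under Assumption 1 below. Let $\tau_t$ be the memory of the observer at sample $t$ (Definition 1), and put

$$S_T=\sigma^4\sum_{t=1}^T\tau_t^{-3}.\tag{1}$$

1. An explicit observer has mean-square attitude drift $O(\sigma^2+S_T)$ on every admissible map and trajectory. For $n=3$, the term $S_T$ can be removed (Theorem 1).
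2. For $n\ge4$, every observer with this memory has worst-case drift at least $c\min\{1,S_T-C\sigma^3\}$ (Theorem 2). Keeping the frame for all time therefore requires $\sum_t\tau_t^{-3}<\infty$.
3. For analytic recursive observers satisfying Assumption 2, drift occurs on almost every map, even for a parked vehicle and a perfect initial estimate (Theorem 3).

The lower bound combines block resampling, as in [14], with the principle that a lattice gauge field of small curvature retains topological information [13]. The observer moves its map as little as possible at each update, an idea also used in [6].

Section II formulates the problem. Section III presents the observer, Section IV proves the obstruction, and Section V treats recursive observers. Section VI concludes.

## II. Problem Formulation

| Notation | |
|---|---|
| $\mathbf I$, $\mathbf 1$ | identity matrix, vector of ones |
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | Euclidean or Frobenius norm and inner product |
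| $[\cdot]_\times$ | cross-product matrix |
| $H=\mathbf I-\mathbf 1\mathbf 1^\top/n$ | centering matrix |
| $Z(\theta)$ | rotation by $\theta$ about the vertical axis |
| $c$, $C$ | positive constants that may change between lines |

### A. Preliminaries

An element of $\mathbb{SLAM}_n(3)$ consists of an attitude $R\in\mathbb{SO}(3)$, a position $P\in\mathbb R^3$, and a map $p=[p_1,\dots,p_n]\in\mathbb R^{3\times n}$. The pose $(R,P)$ is written $\boldsymbol T\in\mathbb{SE}(3)$. Multiplication by a rotation preserves the norm. For $R\in\mathbb{SO}(3)$ and $W=R-\mathbf I$,

$$W+W^\top=-W^\top W,\qquad \|W\|^2=2\,\mathrm{Tr}(\mathbf I-R)\le 8.\tag{2}$$

The full turn $v\mapsto Z(2\pi v)$, $0\le v\le1$, is not contractible in $\mathbb{SO}(3)$. By polar decomposition, it is not contractible in the set $\mathbb{GL}^+(3)$ of matrices with positive determinant either. Every matrix at distance less than $1$ from a rotation lies in $\mathbb{GL}^+(3)$.

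Let $\mathbb E_\mu$ denote expectation under $\mathcal N(\mu,\sigma^2\mathbf I)$. The likelihood ratio of two such laws has second moment $\exp(\|\mu'-\mu\|^2/\sigma^2)$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E_{\mu'}|F|\le2\,(\mathbb E_\mu F^2)^{1/2}\qquad\text{if }\|\mu'-\mu\|\le\sigma.\tag{3}$$

### B. Dynamics and Measurements

We use a sampled version of the model in [1], with fixed features and unbiased feature readings:

$$\boldsymbol T_t=\boldsymbol T_{t-1}\exp\begin{bmatrix}[\Omega_t]_\times&V_t\\0&0\end{bmatrix},$$

$$y_t=R_t^\top(p-P_t\mathbf 1^\top)+\sigma N_t,\qquad u_t=\begin{bmatrix}\Omega_t\\V_t\end{bmatrix}+b+\mathcal Q_t\beta_t .$$

All entries of $N_t\in\mathbb R^{3\times n}$ and $\beta_t\in\mathbb R^6$, $t\ge0$, are independent standard Gaussian variables. The bias $b$ and the matrices $\mathcal Q_t$ are unknown, while $\sigma\in(0,1]$ is known. The sample at time $t$ is $w_t=(y_t,u_t)$. The mean of $y_t$ is called the *view*.

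**Assumption 1.** Some three features span a triangle of area at least $1/4$. Every feature stays within a known distance $D\ge2$ of the vehicle.

This is a quantitative form of the non-collinearity assumption in [1]. The observer is not told which three features form the triangle.

A *scenario* consists of a map, a trajectory, a bias and a sequence $(\mathcal Q_t)$, all deterministic and satisfying Assumption 1. *Rest at $z$* means $R_t=\mathbf I$, $P_t=0$, zero velocities, $p=z$, $b=0$ and $\mathcal Q_t=\sigma\mathbf I$. The samples are then independent with law $\mathcal N((z,0),\sigma^2\mathbf I)$, and expectation is written $\mathbb E_z$.

### C. Memory and Drift in the Stochastic Sense

An observer produces causal estimates $(\hat R_t,\hat P_t,\hat p_t)$. As in [1], the errors are

$$\tilde R_t=\hat R_tR_t^\top,\qquad\tilde P_t=\hat P_t-\tilde R_tP_t,\qquad\tilde p_t=\hat p_t-\tilde R_tp .$$

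**Definition 1.** Let $(\tau_t)_{t\ge1}$ be integers with $1\le\tau_t\le\tau_{t+1}\le\tau_t+1$. An observer has *memory* $(\tau_t)$ if each increment $\hat R_{t-1}^\top\hat R_t$ is a Borel function of the samples $w_s$ with $\max\{0,t-\tau_t\}\le s\le t$. The function may depend on $t$.

The condition $\tau_{t+1}\le\tau_t+1$ says that a discarded sample cannot be recalled. Examples include frame-to-frame registration, registration against periodically replaced keyframes, and chaining the newest relative pose computed from a window of data. No continuity is required.

**Definition 2.** The *worst-case drift* of an observer is

$$\mathcal R_T=\sup_{\text{scenarios}}\ \max_{0\le t\le T}\ \mathbb E\|\tilde R_t-\tilde R_0\|^2 .$$

The drift depends only on the increments, because

$$\|\tilde R_t-\tilde R_s\|=\|\hat R_s^\top\hat R_t-R_s^\top R_t\|.\tag{4}$$

## III. Stochastic Observer Design

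The observer estimates the shape of the map from disjoint blocks of samples and aligns each shape with the previous one. In this section the inertial origin is the centroid of the features, so $p=pH$. This choice does not affect $\tilde R_t$. Constants depend only on $n$ and $D$.

For $q,q'\in\mathbb R^{3\times n}$, let $K(q,q')$ be a rotation $A$ minimizing $\|q-Aq'\|$ [15]. Break ties measurably so that $K(q,q)=\mathbf I$ and $K(q',q)=K(q,q')^\top$.

**Lemma 1.** Let $p$ satisfy Assumption 1, and let $A\in\mathbb{SO}(3)$ minimize $\|p+x-A(p+x')\|$. Then

$$\|A-\mathbf I\|\le C(\|x\|+\|x'\|).$$

If $xp^\top$ and $x'p^\top$ are symmetric, then

$$\|A-\mathbf I\|\le C(\|x\|^2+\|x'\|^2).$$

**Proof.** Put $W=A-\mathbf I$, and let $a$ be a unit axis of $A$. By Assumption 1,

$$\|Wp\|^2=\tfrac12\|W\|^2\sum_i\|a\times p_i\|^2\ge c\|W\|^2 .$$

Comparing $A$ with $\mathbf I$ gives $\|Wp\|\le2\|x\|+2\|x'\|$, which proves the first bound.

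The same comparison gives $\langle p+x,W(p+x')\rangle\ge0$. Under the symmetry hypothesis, the terms linear in $x$ or $x'$ involve only $W+W^\top$. Hence (2) yields

$$\tfrac12\|Wp\|^2\le C(\|x\|+\|x'\|)\|W\|^2+\|x\|\|x'\|\|W\| .$$

This proves the second bound when $\|x\|+\|x'\|$ is below a small constant. Otherwise it follows from $\|W\|\le\sqrt8$. ∎

Divide the samples into consecutive blocks. Block $0$ is $\{0\}$, with length $\ell_0=1$. If block $j\ge1$ starts at time $t_j$, its length $\ell_j$ is the largest power of two not exceeding $(\tau_{t_j}+1)/2$. With $\bar y_t=y_tH$, form the averages over block $j$

$$\Gamma=\frac1{\ell_j}\sum_t\bar y_t^\top\bar y_t-3\sigma^2H,\qquad \Delta_{kli}=\frac1{\ell_j}\sum_t\det[\bar y_{t,k},\bar y_{t,l},\bar y_{t,i}].$$

Choose the first pair $(k,l)$ maximizing $d^2=\Gamma_{kk}\Gamma_{ll}-\Gamma_{kl}^2$. Let $q_j\in\mathbb R^{3\times n}$ have $i$th column

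$$\left[\frac{\Gamma_{ki}}{\sqrt{\Gamma_{kk}}},\ \ \frac{\Gamma_{kk}\Gamma_{li}-\Gamma_{kl}\Gamma_{ki}}{d\sqrt{\Gamma_{kk}}},\ \ \frac{\Delta_{kli}}d\right]^\top.\tag{5}$$

Set $q_j=0$ if (5) is undefined or gives $\|q_j\|>2D\sqrt n$.

Consider the following observer on $\mathbb{SLAM}_n(3)$, where $G_0=\mathbf I$ and $j$ is the last block completed by time $t$:

$$
\begin{aligned}
G_j&=G_{j-1}K(q_{j-1},q_j), & \hat p_t&=G_jq_j,\\
\hat R_t&=G_jK(q_j,\bar y_t), & \hat P_t&=-\hat R_ty_t\mathbf 1/n .
\end{aligned}\tag{6}
$$

It does not use the velocity readings, so their bias and covariance have no effect.

**Theorem 1.** Let $n\ge3$ and let Assumption 1 hold. The observer (6) has memory $(\tau_t)$, and for all $T$ and $t$,

$$\mathcal R_T\le C(\sigma^2+S_T),\qquad\mathbb E\|\tilde P_t\|^2+\mathbb E\|\tilde p_t\|^2\le C\sigma^2 .$$

If $n=3$, there is an observer with memory $1$ and $\mathcal R_T\le C\sigma^2$ for all $T$.

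**Proof.** An increment at a time $t$ in block $j$ uses only blocks $j-1$ and $j$. It looks back at most $2\ell_j-1\le\tau_t$ samples, as required.

*Shape estimates.* The summands in $\Gamma$ and $\Delta$ are invariant under rotation, and $R_t\bar y_t=p+\sigma R_tN_tH$. They are therefore independent and identically distributed over time, whatever the trajectory. Their means are the corresponding invariants of $p$. For $\Delta$, this holds because a determinant is linear in each of its three independent rows. Put $\delta_j^2=\sigma^2/\ell_j$. The error in $(\Gamma,\Delta)$ then has fourth moment at most $C\delta_j^4$.

With exact invariants, (5) gives the coordinates of $p$ in the right-handed Gram–Schmidt frame of $(p_k,p_l)$. Assumption 1 provides a pair with $\|p_k\times p_l\|\ge1/6$. When the error in $(\Gamma,\Delta)$ is below a small constant, the selected pair thus has $\|p_k\times p_l\|\ge1/7$, and (5) is uniformly Lipschitz there. For larger errors, $q_j$ is bounded. Consequently,

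$$h_j=K(p,q_j),\quad x_j=h_jq_j-p\qquad\text{satisfy}\qquad\mathbb E\|x_j\|^4\le C\delta_j^4 .$$

The first-order condition for $h_j$ says that $x_jp^\top$ is symmetric.

*One alignment.* Put $A_j=h_{j-1}K(q_{j-1},q_j)h_j^\top$. This rotation optimally aligns $p+x_j$ with $p+x_{j-1}$, so Lemma 1 gives

$$\mathbb E\|A_j-\mathbf I\|^2\le C\delta_{j-1}^4 .\tag{7}$$

If $\ell_j=\ell_{j-1}$, then $q_{j-1}$ and $q_j$ are exchangeable, and exchanging them transposes $A_j$. Thus $\mathbb EA_j$ is symmetric, and (2) gives $\|\mathbb EA_j-\mathbf I\|\le C\delta_{j-1}^4$.

If $\ell_j\ne\ell_{j-1}$, (7) gives $\|\mathbb EA_j-\mathbf I\|\le C\delta_{j-1}^2$. The length at least doubles at each such index, so these exceptional bounds sum to at most $C\sigma^2$.

*Accumulation.* Let $\Pi_j=A_1\cdots A_j$ and $\Pi_0=\mathbf I$. For $j\ge2$,

$$\Pi_j-\Pi_{j-1}=\Pi_{j-2}(A_j-\mathbf I)+\Pi_{j-2}(A_{j-1}-\mathbf I)(A_j-\mathbf I),$$

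and $\Pi_{j-2}$ is independent of $A_j$. Take expectations, apply (7) to the second term, and sum. By (2),

$$\mathbb E\|\Pi_j-\mathbf I\|^2=2\,\mathrm{Tr}(\mathbf I-\mathbb E\Pi_j)\le C\sigma^2+C\sigma^4\sum_{i<j}\ell_i^{-2}.$$

If $i\ge1$ and $\ell_{i+1}=\ell_i$, then $\tau_t<4\ell_i$ throughout block $i$. Hence $\ell_i^{-2}$ is at most $64$ times the sum of $\tau_t^{-3}$ over that block. The remaining indices contribute a bounded geometric sum. For blocks completed by time $T$, it follows that $\mathbb E\|\Pi_j-\mathbf I\|^2\le C(\sigma^2+S_T)$.

*Errors.* The rotation $J_t=h_jK(q_j,\bar y_t)R_t^\top$ optimally aligns $p+\sigma R_tN_tH$ with $p+x_j$. Lemma 1 gives $\mathbb E\|J_t-\mathbf I\|^2\le C\sigma^2$. From (6),

$$\tilde R_t=h_0^\top\Pi_jJ_t,\qquad\tilde p_t=h_0^\top\Pi_j(p+x_j-J_tp),\qquad\tilde P_t=-\sigma\hat R_tN_t\mathbf 1/n .$$

Both stated bounds follow.

For $n=3$, let $F(y)$ be the right-handed Gram–Schmidt frame of $(y_2-y_1,y_3-y_1)$, as in [16], and set $\hat R_t=F(y_t)^\top$. Then $\tilde R_t=F(p+\sigma R_tN_t)^\top$ almost surely. The function $F$ is bounded, and it is uniformly Lipschitz near admissible maps. Hence $\mathbb E\|\tilde R_t-F(p)^\top\|^2\le C\sigma^2$ for every $t$. ∎

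## IV. The Topological Obstruction

This section shows that $S_T$ cannot be removed when $n\ge4$. Noise can imitate a small deformation of the map, so an observer that keeps its frame must be almost insensitive to small temporary deformations. Yet a full turn of the vehicle can be undone by a sequence of such deformations. All constants in this section are absolute.

**Definition 3.** Let $\xi_0,\dots,\xi_N$ be independent blocks of data. For $1\le k\le N$, let $\Phi_k(\xi_{k-1},\xi_k)\in\mathbb{SO}(3)$ be Borel. For $1\le k<N$, put

$$d_k(\xi^-,\xi,\xi',\xi^+)=\|\Phi_k(\xi^-,\xi)\Phi_{k+1}(\xi,\xi^+)-\Phi_k(\xi^-,\xi')\Phi_{k+1}(\xi',\xi^+)\|.$$

The *influence* $I_k\ge0$ of block $k$ is defined by $I_k^2=\mathbb E\,d_k(\xi_{k-1},\xi_k,\xi_k',\xi_{k+1})^2$, where $\xi_k'$ is an independent copy of $\xi_k$.

Replacing block $k$ changes the product $\Phi_1\cdots\Phi_N$ by exactly $d_k$ in norm. The next lemma shows that influences cannot cancel.

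**Lemma 2.** In the setting of Definition 3,

$$\mathbb E\|\Phi_1\cdots\Phi_N-\mathbf I\|^2\ge2-2\exp\Big(-\frac1{30}\sum_kI_k^2\Big).$$

**Proof.** Let $\mathcal J$ consist of the odd or the even indices in $\{1,\dots,N-1\}$, whichever carry at least half of $\sum I_k^2$. Condition on the blocks outside $\mathcal J$. The rotations $\Phi_k\Phi_{k+1}$, $k\in\mathcal J$, are then independent, and any remaining factors are fixed.

Let $M_k$ be the conditional mean of $\Phi_k\Phi_{k+1}$, and let $M$ be that of the whole product. The variable $\gamma_k=3-\|M_k\|^2$ lies in $[0,3]$ and has mean $I_k^2/2$. The arithmetic–geometric mean inequality for squared singular values gives

$$|\det M|=\prod_{k\in\mathcal J}|\det M_k|\le\prod_{k\in\mathcal J}(1-\gamma_k/3)^{3/2}\le\exp\Big(-\frac12\sum_{k\in\mathcal J}\gamma_k\Big).$$

Each $\gamma_k$ depends only on $\xi_{k-1}$ and $\xi_{k+1}$. Splitting $\mathcal J$ modulo $4$ therefore gives two families, each of independent variables. Convexity on $[0,3]$ gives $\mathbb Ee^{-\gamma_k}\le e^{-0.3\,\mathbb E\gamma_k}$. Applying Cauchy–Schwarz to the two families,

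$$\mathbb E|\det M|\le\exp\Big(-0.15\sum_{k\in\mathcal J}\mathbb E\gamma_k\Big)\le\exp\Big(-\frac1{30}\sum_kI_k^2\Big).$$

The singular values $s_i$ of $M$ lie in $[0,1]$, so $3-\mathrm{Tr}\,M\ge\sum_i(1-s_i)\ge1-|\det M|$. The claim follows from (2). ∎

**Lemma 3.** Let $\eta=1/20$, $m\ge10$ and $v_k=\min\{k/m,1\}$. Let $\Phi_1,\dots,\Phi_{m+1}$ be as in Definition 3. For each row $0\le i\le m$ and column $0\le k\le m+1$, let $\nu_{i,k}$ be a law for block $k$. Assume that $\nu_{i,0}$ and $\nu_{i,m+1}$ do not depend on $i$.

Let $M_{i,k}$ be the mean of $\Phi_1\cdots\Phi_k$ for independent blocks from row $i$, with $M_{i,0}=\mathbf I$. Suppose that

- (a) $\|M_{0,k}-\mathbf I\|\le\eta$ and $\|M_{m,k}-Z(2\pi v_k)\|\le\eta$ for all $k$.

Suppose also that, for each $1\le i\le m$, the following hold whenever the arguments are independent and each is drawn from row $i-1$ or row $i$ of its column:

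- (b) $\mathbb E\|\Phi_k-\mathbf I\|\le\eta$ for $1\le k\le m+1$;
- (c) $\mathbb E\,d_k\le\varepsilon_{i,k}$ for $1\le k\le m$.

Then $\sum_{i,k}\varepsilon_{i,k}>\eta$.

**Proof.** Suppose that the sum is at most $\eta$. Take a string of blocks $0,\dots,k$ from one row. Replace its blocks one at a time by independent blocks from the same row or an adjacent row. By (b), each of the two end replacements changes the product by at most $2\eta$ in expected norm. By (c), the interior replacements together change it by at most $\eta$.

Using the same row and Jensen's inequality shows that $M_{i,k}$ is within $5\eta$ of $\mathbb{SO}(3)$. Using an adjacent row gives $\|M_{i,k}-M_{i-1,k}\|\le5\eta$. Also, (b) gives $\|M_{i,k}-M_{i,k-1}\|\le\eta$. The bilinear interpolation of $M_{i,k}$ on $[0,m]\times[0,m+1]$ therefore stays within $11\eta<1$ of $\mathbb{SO}(3)$. Its boundary loop is thus contractible in $\mathbb{GL}^+(3)$.

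For $k=m+1$, the end blocks have the same law in every row and need not be replaced. Hence

$$\|M_{i,m+1}-M_{0,m+1}\|\le\sum_{i',k}\varepsilon_{i',k}\le\eta\qquad\text{for every }i.$$

With (a), this places three sides of the boundary within $2\eta$ of $\mathbf I$. On the side $i=m$, the interpolation is within $\eta+2\sqrt2\pi/m<1$ of the full turn. Straight segments in $\mathbb{GL}^+(3)$ now deform the boundary loop into the full turn, which is not contractible. This is a contradiction. ∎

The fourth feature enters through the following construction. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Fix distinct heights $\varrho_i\in[\frac12,\frac32]$ with $\varrho_3=\frac12$ and $\varrho_4=\frac32$. For $(s,v)\in[0,1]^2$, put $\theta=\pi s/2$ and

$$\alpha_1=\cos^2\theta+e^{-2\pi\mathrm iv}\sin^2\theta,\qquad\alpha_2=(1-e^{-2\pi\mathrm iv})\sin\theta\cos\theta .$$

Let $\zeta(s,v)$ be the map with features

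$$(\alpha_1,\varrho_1),\ (\alpha_2,\varrho_2),\ (0,\varrho_3),\ \dots,\ (0,\varrho_n).\tag{8}$$

Since $|\alpha_1|^2+|\alpha_2|^2=1$, features $3$ and $4$ and one of the first two span a triangle of area at least $1/(2\sqrt2)$. All features are within distance $2$ of the origin. Rest at $\zeta(s,v)$ therefore satisfies Assumption 1.

The function $\zeta$ has an absolute Lipschitz constant. With $p^0=\zeta(0,0)$,

$$\zeta(0,v)=\zeta(s,0)=\zeta(s,1)=p^0,\qquad\zeta(1,v)=Z(2\pi v)^\top p^0 .$$

Thus the views during a full turn form a contractible loop of admissible maps, although the attitudes do not form a contractible loop.

Define the *test array* by the following block means:

- In row $i$ and column $k$, every feature reading has mean $\zeta(i/m,v_k)$.
- For $1\le k\le m$, the first sample of the block has mean angular velocity $2\pi i/m^2$ about the vertical.
- All other velocity means are zero.

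Row $0$ describes rest at $p^0$. Row $m$ describes a true motion in the map $p^0$, in which the vehicle completes a full turn in $m$ equal steps. The intermediate rows need not describe any scenario.

**Theorem 2.** Let $n\ge4$ and $0<\sigma\le1$. There are absolute constants $c,C>0$ such that every observer with memory $(\tau_t)$ satisfies

$$\mathcal R_T\ge c\min\{1,\ S_T-C\sigma^3\}\qquad\text{for all }T.$$

This holds even if the scenarios are restricted to $b=0$ and $\mathcal Q_t=\sigma\mathbf I$.

**Proof.** Only scenarios with $b=0$ and $\mathcal Q_t=\sigma\mathbf I$ are used. We may assume $4\sqrt{\mathcal R_T}\le\eta$, since otherwise the claim holds.

*Blocks.* Put $t_0=0$ and $t_{j+1}=\min\{t\ge1:t-\tau_t\ge t_j\}$, with the value $\infty$ if the set is empty. Block $j$ consists of the times $t_j\le t<t_{j+1}$. The sequence $t-\tau_t$ increases in steps of $0$ or $1$. Hence a finite block has length $\ell_j=\tau_{t_{j+1}}$, and the lengths are nondecreasing. Moreover,

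$$\Phi_j=\hat R_{t_j-1}^\top\hat R_{t_{j+1}-1}$$

depends only on blocks $j-1$ and $j$.

In block $j\ge1$ we have $\tau_t\ge\max\{\ell_{j-1},t-t_j+1\}$, so the sum of $\tau_t^{-3}$ over that block is at most $2\ell_{j-1}^{-2}$. Over block $0$ it is at most $2$. Let $0,\dots,N$ be the blocks completed by time $T$. Then

$$S_T\le2\sigma^4+2\sigma^4\sum_{j=0}^N\ell_j^{-2}.\tag{9}$$

If no block is complete, the sum is empty and the theorem is trivial. Write $I_j(z)$ for the influence of block $j$ under rest at $z$.

*One run of blocks.* Fix $r\ge0$, and let $m=m_r=\lceil C_02^{r/2}/\sigma\rceil$ with $C_0\ge10$ large. Take $m+2$ consecutive complete blocks $j,\dots,j+m+1$, each of length at most $2^r$. Let $\nu_{i,k}$ be the Gaussian law for block $j+k$ with the test-array mean and covariance $\sigma^2\mathbf I$.

Rows $0$ and $m$ arise from scenarios, so (4) gives condition (a) of Lemma 3.

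For $1\le i,k\le m$, let $(s,v)$ lie in the cell

$$\mathcal C_{i,k}=\Big[\frac{i-1}m,\frac im\Big]\times\Big[\frac{k-1}m,\frac km\Big].$$

Every sample in rows $i-1,i$ and columns $k-1,k,k+1$ has mean within $C/m$ of $(\zeta(s,v),0)$. For any four such blocks, the total squared shift is at most $C2^r/m^2$. This is at most $\sigma^2$ when $C_0$ is large, so (3) applies.

By (3) and (4), $\mathbb E\|\Phi_{j+k}-\mathbf I\|\le4\sqrt{\mathcal R_T}\le\eta$, and the same holds for $\Phi_{j+k+1}$. This is condition (b). By (3) again, $\mathbb E\,d_{j+k}\le2I_{j+k}(\zeta(s,v))$. Averaging over the cell gives condition (c) with

$$\varepsilon_{i,k}=2m^2\iint_{\mathcal C_{i,k}}I_{j+k}(\zeta(s,v))\,ds\,dv .$$

The cells tile the unit square. Lemma 3 and Cauchy–Schwarz therefore yield

$$\sum_{k=1}^m\int_{(k-1)/m}^{k/m}\int_0^1I_{j+k}(\zeta(s,v))^2\,ds\,dv\ge\frac{\eta^2}{4m^4}.\tag{10}$$

*All runs.* Let $N_r$ be the number of complete blocks with length in $(2^{r-1},2^r]$. These blocks are consecutive and contain at least $N_r-m_r-1$ runs. In (10), different runs pair a given block with different intervals of $v$. Summing over runs and over $r$ gives

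$$\iint_{[0,1]^2}\sum_jI_j(\zeta(s,v))^2\,ds\,dv\ge\frac{\eta^2}4\sum_{r\ge0}\frac{N_r-m_r-1}{m_r^4}\ge c\,(S_T-C\sigma^3).$$

The last step uses (9), the bound $m_r^{-4}\ge c\sigma^4\ell_j^{-2}$ for blocks in class $r$, and $\sum_rm_r^{-3}\le C\sigma^3$.

Some map $z=\zeta(s,v)$ thus has $\sum_jI_j(z)^2\ge c(S_T-C\sigma^3)$. Apply Lemma 2 and (4) to rest at $z$. Since $2-2e^{-x}\ge\min\{1,x\}$ for $x\ge0$, the theorem follows. ∎

**Corollary 1.** Let $n\ge4$ and let Assumption 1 hold.

1. The infimum $\mathcal R_T^*$ of $\mathcal R_T$ over observers with memory $(\tau_t)$ satisfies
$$\mathcal R_T^*+\sigma^2\asymp\sigma^2+\min\{1,S_T\},$$
with constants depending only on $n$ and $D$.
2. For a fixed sequence $(\tau_t)$, one can achieve $\sup_T\mathcal R_T\to0$ as $\sigma\to0$ if and only if $\sum_t\tau_t^{-3}<\infty$. For $\tau_t\asymp t^a$, this means $a>1/3$.
3. Suppose that, for every $\tau$, the increments of an observer agree with those of some observer of constant memory $\tau$ to within $\varphi(\tau)$ in expected norm. Let this hold at all times, in all scenarios with $b=0$ and $\mathcal Q_t=\sigma\mathbf I$. If $\liminf_{\tau\to\infty}\tau^3\varphi(\tau)=0$, then $\sup_T\mathcal R_T\ge c$.

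**Proof.** Parts 1 and 2 follow from Theorems 1 and 2 and the bound $\mathcal R_T\le8$. For part 3, take $T=\lceil(1+C)\tau^3/\sigma^4\rceil$, with $C$ from Theorem 2. The approximating observer has drift at least $c$. Up to time $T$, the two products of increments differ by at most $T\varphi(\tau)$ in expected norm. This tends to zero along a subsequence, and the errors are bounded. ∎

**Remark 1.** The body-frame vertical is the same constant vector in every scenario used above. Theorem 2 therefore also holds for observers that measure the direction of gravity exactly. Two independent reference vectors, as in [8], determine the attitude and remove the problem.

**Remark 2.** The proof needs only a Lipschitz contraction of the full turn within the allowed maps. For $n\ge6$, the centered maps with $pp^\top=\mathbf I$ form the Stiefel manifold of $3$-frames in $\mathbb R^{n-1}$, which is simply connected. The lower bound thus holds, with other constants, even on this class of perfectly conditioned maps.

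**Remark 3.** Forgetting is essential. An observer that selects the largest triangle in its first sample and remembers that choice permanently has drift $O(\sigma^2)$, by the argument for $n=3$.

## V. Recursive Observers

Theorem 2 allows the drift to be confined to a small set of maps. Analytic update laws cannot confine it in this way. Consider a time-invariant observer

$$x_t=f(x_{t-1},w_t),\qquad\hat R_t=\hat R_{t-1}\,g(x_{t-1},w_t),\tag{11}$$

where $f$ and $g$ are Borel and $g$ takes values in $\mathbb{SO}(3)$. The finite-dimensional state $x_t$ holds body-frame quantities, such as the estimated view, bias estimates and adaptive gains. The form (11) expresses independence of the inertial frame. The gains in [1] depend on the location of the inertial origin, so no claim is made here about that particular observer.

**Assumption 2.** There are a connected open set $\mathcal O\subset\mathbb R^{3\times n}$ containing the maps (8), and a real-analytic function $x^*$ on $\mathcal O$, with the following properties for each $z\in\mathcal O$.

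1. The functions $f$ and $g$ are real-analytic near $(x^*(z),(z,0))$.
2. The point $x^*(z)$ is a fixed point of $f(\cdot,(z,0))$, and the Jacobian there has spectral radius less than $1$.
3. Started at $x^*(z)$, the observer keeps $\tilde R_t$ constant along noise-free, bias-free motions whose views start at $z$ and remain in $\mathcal O$.

For example, let $x_t^-$ be the view predicted from $x_{t-1}$ and $u_t$, and set $x_t=(1-\kappa)x_t^-+\kappa y_t$ with a constant gain $0<\kappa\le1$. Let $g$ be the measured rotation, followed by any analytic correction that equals $\mathbf I$ when $x_t^-=y_t$. Then Assumption 2 holds with $x^*(z)=z$.

**Theorem 3.** Let $n\ge4$ and let (11) satisfy Assumption 2. For Lebesgue-almost every $z\in\mathcal O$, there is a constant $C_z$ with the following property. For all sufficiently small $\sigma$, under rest at $z$ and with $x_0=x^*(z)$,

$$\mathbb E_z\|\tilde R_T-\tilde R_0\|^2\ge1\qquad\text{for some }T\le C_z\sigma^{-4}\log(1/\sigma).$$

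**Proof.** Constants may now depend on the observer.

*Net rotation caused by a disturbance.* By parts 1 and 2 of Assumption 2, $f$ is a contraction in $x$, in a suitable norm, on a complex neighborhood of each equilibrium. For inputs near $(z,0)$, nearby initial states therefore stay nearby and approach each other at a rate $C\lambda^t$ with $\lambda<1$. These estimates are uniform on compact subsets of $\mathcal O$.

Start at $x^*(z)$ and apply the inputs $w_t=(z,0)+e_t$, where $e$ is small and finitely supported. Put $|e|_1=\sum_t\|e_t\|$. Contraction gives $\sum_t\|x_t-x^*(z)\|\le C|e|_1$. By part 3, $g=\mathbf I$ at equilibrium. Hence the ordered product

$$\mathcal H(z;e)=\prod_{t\ge1}g(x_{t-1},w_t)$$

converges. For each fixed support, the convergence is locally uniform in complex $(z,e)$, so $\mathcal H$ is analytic. It is unchanged by delaying $e$, and $\mathcal H(z;0)=\mathbf I$. It is also bounded for $|e|_1\le c$, uniformly in the support.

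Let $\mathcal H_2$ be its Taylor polynomial of degree two in $e$. Cauchy's estimate along complex lines gives, for small $|e|_1$,

$$\|\mathcal H(z;e)-\mathcal H_2(z;e)\|\le C|e|_1^3.\tag{12}$$

*Truncation.* Use blocks of length $\ell$. Restart (11) at the beginning of a block $\xi^-$ from $x^*(y)$, where $y$ is the first feature reading in that block. Let $\Phi(\xi^-,\xi)$ be the product of the increments over the next block $\xi$. Set $\Phi=\mathbf I$ if $y\notin\mathcal O$.

For data and states near an equilibrium, $\Phi$ differs from the true block increment by $O(\lambda^\ell)$. For a disturbance occupying three blocks, contraction likewise gives

$$\mathcal H=E^-(\xi^-)\,\Phi(\xi^-,\xi)\Phi(\xi,\xi^+)\,E^+(\xi^+)+O(\lambda^\ell).$$

Here $E^-$ is the product over the first block. The rotation $E^+$ is the product over the final relaxation, computed by restarting at $x^*(z)$ before the last block. If $e$ and $e'$ differ only in the middle block, it follows that

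$$d_k=\|\mathcal H(z;e)-\mathcal H(z;e')\|+O(\lambda^\ell).\tag{13}$$

*The Taylor polynomial is not constant.* Suppose that $\mathcal H_2(z;e)=\mathbf I$ for all $z$ and $e$. Apply Lemma 3 with $\ell=\lceil\log^2m\rceil$, taking each $\nu_{i,k}$ to be the point mass at its test-array mean.

Condition (b) holds for large $m$, since $\|\Phi-\mathbf I\|=O(\ell/m)$. Along row $m$, induction shows that the true state ends each block within $O(\lambda^\ell)$ of the current equilibrium. Along row $0$ it stays at equilibrium. Part 3 of Assumption 2 then gives (a), with error $O(m\lambda^\ell)$.

By (12) and (13), condition (c) holds with $\varepsilon_{i,k}=O(\ell^3/m^3+\lambda^\ell)$. The sum of these $m^2$ terms tends to zero, which contradicts Lemma 3.

Some coefficient of degree one or two in $\mathcal H_2$ is therefore a nonzero analytic function of $z$. Since $\mathcal O$ is connected, its zero set has measure zero. Fix $z$ outside that set.

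*Drift.* Choose $\ell=O(\log(1/\sigma))$ with $\lambda^\ell\le\sigma^6$. Over any horizon polynomial in $1/\sigma$, all disturbances satisfy $\|e_t\|\le\sigma^{0.9}$, except on an event whose probability is smaller than every power of $\sigma$.

For small $\sigma$, the monomial with nonzero coefficient can be shifted into the middle block. Projecting on the corresponding Hermite polynomial shows that $\mathcal H_2(z;e)-\mathcal H_2(z;e')$ has $L^2$ norm at least $c_z\sigma^2$. Equations (12) and (13) give

$$I_k\ge c_z\sigma^2-O(\sigma^3\ell^3)\ge c_z\sigma^2/2 .$$

By Lemma 2, some $N=O(\sigma^{-4})$ satisfies $\mathbb E_z\|\Phi_1\cdots\Phi_N-\mathbf I\|^2\ge3/2$. Take $T=(N+1)\ell$. Outside the exceptional event, $\hat R_0^\top\hat R_T$ differs from this product by $O(\ell\sigma^{0.9}+N\lambda^\ell)$, which tends to zero. The claim follows from (4). ∎

The exponent $4$ is optimal. Frame-to-frame alignment, with $x_t=y_t$ and $g=K(\bar y_{t-1},\bar y_t)$, satisfies Assumption 2 on the non-collinear maps. At rest, the proof of Theorem 1 with $q_j=\bar y_j$ bounds its drift by $C_z(\sigma^2+\sigma^4T)$.

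## VI. Conclusion

For $n\ge4$ fixed, always visible features satisfying Assumption 1, observers with memory $\tau$ and no absolute attitude reference can guarantee a fixed small attitude tolerance for order $\tau^3/\sigma^4$ samples, and no longer, when $\sigma$ is small. The observer (6) attains this order, and its feature errors remain of size $\sigma$ for all time. Bounded feature errors therefore do not imply a stable frame.

The limit arises because a full turn is contractible among non-collinear maps of four or more features, but not among attitudes. It disappears with three features, with two reference vectors, or with permanent memory. For analytic observers satisfying Assumption 2, it affects almost every map. The sharp constant in the cubic law and its dependence on $n$ remain open.
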